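# Spectrally Transformed Regression on Sparse Graphs: The Exact Minimax Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral methods for semi-supervised learning are usually analyzed with full access to a similarity kernel, yet they are run on graphs where a node has only a few edges. This work finds the asymptotic minimax risk, with its exact constant, when an unknown kernel is observed only through a random graph of constant expected degree $\Delta$. First, we show that the risk over a spectral smoothness class is the worst-case error of a Gaussian prediction problem on a Galton–Watson tree. The lower bound applies to every algorithm. Second, when a constant fraction of the nodes is labeled, the risk is attained by local kernel ridge regression with a mixture of degree-corrected inverse Laplacians, whichever transformation defines the smoothness. Third, when the fraction vanishes, it is attained by a linear probe on an encoder of bounded dimension, computed by repeated PCA. For the ball of radius $B$ in the RKHS of $K^p$ with $p\le 2$, the risk is then exactly $B^2\Delta^{-p/2}$. The encoder reaches the Kesten–Stigum threshold, and its analysis uses only bounded neighborhoods and second moments.

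## 1 Introduction

Many methods for learning with unlabeled data start from a similarity kernel $K=\sum_i\lambda_i\psi_i\otimes\psi_i$ and assume that the target is smooth with respect to a transformed kernel $K_s=\sum_i s(\lambda_i)\psi_i\otimes\psi_i$. Examples range from label propagation (Zhou et al., 2003) to spectral contrastive learning (HaoChen et al., 2021). Zhai et al. (2024) developed a general theory of this *spectrally transformed kernel regression* (STKR). For unknown $s$ they proposed two methods, the inverse Laplacian and kernel PCA.

They also pointed out two gaps. Their guarantees require that $K$ can be evaluated on every pair of inputs, and they do not explain the empirical success of the inverse Laplacian. The first gap matters on their own benchmarks, which are graphs with average degrees between roughly 3 and 36. Such a graph is a very noisy sample of an underlying similarity, and adding nodes does not reduce the noise at any one node. It is then unclear which transformation to use, or whether a method linear in the labels can compete with belief propagation or a graph neural network.

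This work answers these questions in the minimax sense, for random graphs drawn from a bounded positive semidefinite kernel with constant expected degree.

Our first contribution is *the exact minimax risk* (Theorem 1). It depends on the kernel and the target only through the distribution of the target's energy over the eigenvalues. The lower bound holds for estimators that see the whole graph, know the kernel and the target function, and have unlimited computation.

Our second contribution is *an optimality theorem for inverse Laplacians* (Theorem 3). When the labeled fraction is positive, mixtures of degree-corrected inverse Laplacians attain the minimax risk. This holds even when $s$ itself is quite different, such as $s(\lambda)=\lambda^8$. The inverse Laplacian arises from the sampling of the edges, and the smoothness of the target only affects the mixing weights.

Our third contribution is *an optimal encoder* (Theorem 4). When the labeled fraction vanishes, a representation of bounded dimension, learned in polynomial time without labels, attains the minimax risk. The number of labels may grow arbitrarily slowly.

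Section 5 discusses limitations. Related work is in Appendix A, and all proofs are in Appendix B.

## 2 Deriving the Minimax Risk from the Spectral Profile

Let $(\mathcal X,P)$ be a probability space and $\kappa\ge1$. The base kernel $K$ is measurable and symmetric, and satisfies:

(i) $K$ is positive semidefinite and $0\le K\le\kappa$.

(ii) $\int K(x,x')\,dP(x')=1$ for every $x$.

Condition (ii) says that all nodes have the same expected degree. The positive-pair kernel of contrastive learning satisfies it by construction, and $K-1$ is centered in the sense of Zhai et al. (2024). The integral operator $T$ of $K$ has eigenvalues $\lambda_i\in[0,1]$ and orthonormal eigenfunctions $\psi_i$, with $\sum_i\lambda_i^2=\iint K^2\le\kappa$.

The target $f$ is centered and $|f|\le\kappa$. A label is $y=f(x)+\xi$, where $\mathbb E[\xi\mid x]=0$ and $\mathbb E[\xi^2\mid x]\le\sigma^2$. We write $\mathcal M_\kappa$ for the set of all such instances, over all probability spaces.

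> **Problem.** Fix $\Delta>1$, $\sigma>0$ and $\rho\in[0,1)$. Draw $N=n+m$ i.i.d. pairs $(x_v,y_v)$. Given these, join each pair of nodes $v\neq w$ independently with probability $\Delta K(x_v,x_w)/N$. The learner sees the graph and the labels of $n$ uniformly chosen nodes, but not the $x_v$. Its error is
> $$\operatorname{err}(\hat f)=\mathbb E\,\frac1m\sum_{v\text{ unlabeled}}\big(\hat f_v-f(x_v)\big)^2 .$$
> We let $N\to\infty$ with $n\to\infty$ and $n/N\to\rho$. The learner knows $\Delta,\sigma,\rho,\kappa$.

### 2.1 The Spectral Profile and a Gaussian Field on a Tree

The *profile* of $f$ is the measure $\nu_f=\sum_i\langle f,\psi_i\rangle^2\delta_{\lambda_i}$ on $[0,1]$, where the energy in the null space of $T$ is placed at $0$. It determines every spectral smoothness norm, since $\|f\|_{\mathcal H_{K_s}}^2=\int d\nu_f/s$. For a finite measure $\nu$ on $[0,1]$, let $|\nu|$ be its mass and $\nu^{(t)}$ its image under $\lambda\mapsto t\lambda$.

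For a graph with adjacency matrix $A$ and degree matrix $D$, define the degree-corrected Laplacian
$$H_\lambda=I-\lambda A+\lambda^2(D-I),$$
also called the Bethe Hessian (Saade et al., 2014). At $\lambda=1$ it is the usual Laplacian. On a regular graph it is a multiple of the matrix $I-\eta D^{-1/2}AD^{-1/2}$ that label propagation inverts, for a suitable $\eta$.

On a tree, let $Z^\lambda$ be the centered Gaussian field with covariance $\lambda^{\operatorname{dist}(v,w)}$. If the tree is finite and $\lambda<1$, then
$$\big(\lambda^{\operatorname{dist}(v,w)}\big)_{v,w}=(1-\lambda^2)H_\lambda^{-1}. \tag{1}$$

Let $\mathcal T$ be a Galton–Watson tree with root $o$ and Poisson$(\Delta)$ offspring. Each vertex other than $o$ is labeled independently with probability $\rho$. Let $\Gamma_{\lambda,L}$ be the covariance of $Z^\lambda$ on the vertices of depth less than $L$, conditional on its values at depth $L$. Define
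$$R_L(\nu)=\mathbb E\min_a\Big\{(\delta_o-a)^\top\Big(\int\Gamma_{\lambda,L}\,d\nu(\lambda)\Big)(\delta_o-a)+\sigma^2\|a\|^2\Big\}, \tag{2}$$
where $a$ is supported on the labeled vertices of depth less than $L$. This is the error of predicting a sum of independent Gaussian fields at the root, given noisy labels of the sum and the value of every field at depth $L$.

**Proposition 1.** *$R_L(\nu)$ is weakly continuous in $\nu$, nondecreasing in $L$, and at most $|\nu|$. Its limit $R(\nu)=\lim_L R_L(\nu)$ is lower semicontinuous, and $R(c\nu)\ge cR(\nu)$ for $c\in[0,1]$.*

### 2.2 The Tree Problem Gives the Exact Minimax Risk

For a set $\mathcal C$ of profiles, let $\mathfrak M_{N,\kappa}(\mathcal C)=\inf_{\hat f}\sup\operatorname{err}(\hat f)$, where the supremum is over instances in $\mathcal M_\kappa$ with $\nu_f\in\mathcal C$. We write $\mathfrak M(\mathcal C)=r$ if
$$\lim_{\kappa\to\infty}\liminf_{N\to\infty}\mathfrak M_{N,\kappa}(\mathcal C)=\lim_{\kappa\to\infty}\limsup_{N\to\infty}\mathfrak M_{N,\kappa}(\mathcal C)=r .$$
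The ball of radius $B$ in $\mathcal H_{K_s}$ corresponds to $\mathcal C_s=\{\nu\text{ on }(0,1]:\int d\nu/s\le B^2\}$.

**Assumption 1.** *The function $s:(0,1]\to(0,\infty)$ is nondecreasing, and $c_t:=\inf_\lambda s(t\lambda)/s(\lambda)\to1$ as $t\uparrow1$.*

This holds for all powers $\lambda^p$ with $p>0$. It also holds for nonzero power series with nonnegative summable coefficients, for which $c_t=s(t)/s(1)$ because $\log s$ is convex in $\log\lambda$.

> **Theorem 1.** *For every $\Delta>1$, $\sigma>0$ and $\rho\in[0,1)$:*
>
> *(a) If $\nu$ has finite support in $[0,1)$, then $\mathfrak M(\{\nu\})=R(\nu)$.*
>
> *(b) Under Assumption 1, $\ \mathfrak M(\mathcal C_s)=\sup_{\nu\in\mathcal C_s}R(\nu)$.*
>
> *For every $\kappa$, polynomial-time estimators have asymptotic worst-case error at most these values plus any prescribed $\varepsilon>0$.*

Sections 3 and 4 give the estimators for $\rho>0$ and $\rho=0$. The lower bound comes from the following result.

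> **Theorem 2.** *Let $\nu$ have finite support in $[0,1)$, and let $\varepsilon>0$. There is a stochastic block model with finitely many blocks, Gaussian label noise and $\nu_f=\nu$, on which every estimator satisfies $\liminf_N\operatorname{err}(\hat f)\ge R(\nu)-\varepsilon$. This includes estimators that know $K$ and $f$.*

*Remark.* For a particular kernel, a nonlinear method can do better than $R(\nu_f)$. Theorem 2 shows that spectral smoothness alone never guarantees such a gain. The hard instances are discretized Gaussian latent space models.

## 3 Label-rich: Regression with Mixtures of Inverse Laplacians

This section assumes $\rho>0$.

➢ **Method:** Choose a finite measure $\mu$ on $[0,1]$, a radius $L$ and a size cap $S$. To predict at a node $u$, take the subgraph induced by the nodes within distance $L$ of $u$. If this ball is not a tree with at most $S$ nodes, output $0$. Otherwise run kernel ridge regression on its labeled nodes $\mathcal L$:
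$$\hat f_\mu(u)=k_\mu(u,\mathcal L)\big(k_\mu(\mathcal L,\mathcal L)+\sigma^2I\big)^{-1}y_{\mathcal L},\qquad k_\mu=\int(1-\lambda^2)H_\lambda^{-1}\,d\mu(\lambda). \tag{3}$$
Here $H_\lambda$ is computed on the ball, and the integrand at $\lambda=1$ is defined by continuity from Eqn. (1). The method is inductive, since a new node needs only its own ball.

Given a finite list of triples $(\mu,L,S)$, the *validated* estimator holds out $\lceil\sqrt n\rceil$ random labels. It clips each predictor to $[-\kappa,\kappa]$ and selects the one with the least held-out squared error.

➢ **Results overview:** The oracle in Eqn. (2) sees every spectral component of the target at depth $L$. The main step (Lemma 5) shows that noisy labels of their sum can replace this information.

> **Theorem 3.** *Fix $\kappa$ and $\varepsilon>0$.*
>
> *(a) For every $t\in(0,1)$ there is a finite list, independent of the instance, whose validated estimator satisfies*
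> $$\limsup_{N\to\infty}\ \sup_{\mathcal M_\kappa}\Big[\operatorname{err}(\hat f)-R\big(\nu_f^{(t)}\big)\Big]\le\varepsilon .$$
>
> *(b) If $\nu$ has finite support in $[0,1)$, there are $L,S$ such that $\operatorname{err}(\hat f_\nu)\le R(\nu)+\varepsilon+o(1)$, uniformly over instances in $\mathcal M_\kappa$ with profile $\nu$.*

*Remark.* The estimator in (a) uses neither $s$ nor $B$. In (b), suppose the target is an eigenfunction, so that $\nu=w\delta_\lambda$. The optimal prediction is then the value at $u$ of the minimizer, on the ball, of
$$\sum_{v\in\mathcal L}(g_v-y_v)^2+\frac{\sigma^2}{w(1-\lambda^2)}\,g^\top H_\lambda g .$$
This is label propagation with a degree correction. The reason is Eqn. (1): the correlation of an eigenfunction decays geometrically along the edges, and geometric decay on a tree is an inverse Laplacian.

## 4 Label-scarce: An Optimal Encoder from Repeated PCA

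This section assumes $\rho=0$. Then $a=0$ in Eqn. (2), so
$$R(\nu)=\int e_\Delta\,d\nu,\qquad e_\Delta=\lim_{\ell\to\infty}e_{\Delta,\ell},\qquad e_{\Delta,\ell}(\lambda)=\mathbb E\operatorname{Var}\big(Z_o^\lambda\mid \mathcal T,\ Z^\lambda\text{ at depth }\ell\big).$$

**Proposition 2.** *The function $e_\Delta$ is continuous and nonincreasing on $[0,1]$, and*
$$\min\Big\{1,\frac{1-\lambda^2}{(\Delta-1)\lambda^2}\Big\}\le e_\Delta(\lambda)\le\min\Big\{1,\frac1{\Delta\lambda^2}\Big\}.$$
*In particular, $e_\Delta(\lambda)=1$ exactly when $\lambda\le\Delta^{-1/2}$.*

A bounded ball now typically contains no label, so the estimator must be global.

➢ **Method:** The parameters are $t\in(0,1)$, a depth $\ell\geq 1$, a cap $S$, and a dimension $d$ that is a power of two. Set
$$\Theta=\{t^i:i\ge1,\ t^i\ge t^2\Delta^{-1/2}\},\qquad \alpha=\frac{|\Theta|\,t^\ell}{1-t^2}.$$
Let $r_0$ be the least power of two that is at least $\alpha N$. Let $r_j=2^{-j}r_0$, and define $j_*$ by $r_{j_*}=d$.

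> **Algorithm 1: PCA with repeated halving**
>
> 1. Independently place each edge in batch $0$ with probability $t^2$, or in batch $j\in\{1,\dots,j_*\}$ with probability $\delta_j=(1-t^2)2^{-j/2}/3$. Discard the remaining edges. Let $A_j$ be the adjacency matrix of batch $j$.
> 2. For each $\theta\in\Theta$, form an $N\times N$ matrix $W_\theta$ from batch $0$. If the ball of radius $2\ell$ around $u$ is a tree with at most $S$ nodes, row $u$ holds the coefficients of the regression of $Z_u^\theta$ on the values at distance $\ell$ in that tree. Otherwise the row is zero.
> 3. Draw $\eta$ uniformly from $[t^{-\ell},2t^{-\ell}]$. Let $V_0$ be spanned by the eigenvectors of $G=\sum_\theta W_\theta W_\theta^\top$ with eigenvalue above $\eta$.
> 4. For $j=1,\dots,j_*$, compress $A_j$ to $V_{j-1}$. Let $V_j$ be spanned by the $r_j$ eigenvectors of the compression with largest absolute eigenvalues. If $\dim V_{j-1}\le r_j$, keep $V_j=V_{j-1}$.
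> 5. Output $V=V_{j_*}$.

Let $P_V$ be the orthogonal projection onto $V$, and let $\tilde y$ equal $y$ on labeled nodes and $0$ elsewhere. The linear probe is $\hat f=(N/n)P_V\tilde y$. For a function $h$, write $\mathbf h=(h(x_v))_{v\le N}$.

➢ **Results overview:** The proof has two parts. Lemma 7 shows that $V_0$ already has nearly optimal approximation error, although its dimension is an arbitrarily small fraction of $N$. The held-out edges then far outnumber the dimension, and Lemma 8 shows that all the halvings together lose little.

> **Theorem 4.** *For every $\kappa$ and $\varepsilon\in(0,1)$, the parameters can be chosen with $d\le C(\Delta,\kappa)\,\varepsilon^{-4}$ so that, for all large $N$, all $n\ge1$ and all instances in $\mathcal M_\kappa$,*
> $$\frac1N\mathbb E\|\mathbf f-P_V\mathbf f\|^2\le\int e_\Delta\,d\nu_f+\varepsilon,\qquad \frac1N\mathbb E\|\hat f-P_V\mathbf f\|^2\le\frac{(\kappa^2+\sigma^2)\,d}{n}.$$

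**Corollary 3.** *If $\rho=0$ and Assumption 1 holds, then*
$$\mathfrak M(\mathcal C_s)=B^2\sup_{0<\lambda\le1}s(\lambda)\,e_\Delta(\lambda).$$
*If $s(\lambda)/\lambda^2$ is nonincreasing, this equals $B^2s(\Delta^{-1/2})$. For $s(\lambda)=\lambda^p$, it equals $B^2\Delta^{-p/2}$ when $p\le2$, and lies in $[2^{-p}B^2/\Delta,\ B^2/\Delta]$ when $p>2$.*

*Remark.* A sparse graph therefore acts as a spectral cutoff at $\Delta^{-1/2}$, and smoothness beyond two diffusion steps does not improve the rate in $\Delta$. Any diverging number of labels has the same minimax value as $o(N)$ labels.

*Remark.* Take $x$ uniform on $\{\pm1\}$, $K(x,x')=1+\lambda xx'$ and $f(x)=x$. If $\Delta\lambda^2>1$, Theorem 4 shows that a random unit vector in $V$ has expected squared correlation with the communities bounded away from zero. This gives a short proof, in expectation and for the assortative case, of the positive half of the block model threshold theorem (Massoulié, 2014; Mossel et al., 2018).

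## 5 Conclusion

This work determined the exact asymptotic minimax risk of regression under spectral smoothness when the kernel is observed through a sparse random graph. Both transform-agnostic methods of Zhai et al. (2024) have optimal counterparts: inverse Laplacian mixtures when the labeled fraction is positive, and PCA with a linear probe when it vanishes.

**Limitations and open problems.** We assumed a positive semidefinite kernel, equal expected degrees and no node features. The lower bound lets $\kappa$ grow, so the minimax risk for a fixed $\kappa$ may be smaller. The list in Theorem 3(a) comes from compactness, and we do not bound its length. The radii may be large, and we ran no experiments.

Three problems remain open. (i) What is the risk when the expected degree depends on $x$, so that the shape of a ball is itself informative? (ii) What is the risk when several kernels, which need not commute, generate different types of edges? (iii) Can a global solve with the matrices $H_\lambda$ replace the local solves in Eqn. (3)?

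## References

- E. Abbe, E. Cornacchia, Y. Gu, Y. Polyanskiy. Stochastic block model entropy and broadcasting on trees with survey. *COLT*, 2021.
- E. Abbe, S. Li, A. Sly. Learning sparse graphons and the generalized Kesten–Stigum threshold. *Annals of Statistics*, 2023.
- A. Baranwal, K. Fountoulakis, A. Jagannath. Optimality of message-passing architectures for sparse graphs. arXiv:2305.10391, 2023.
- N. H. Bingham, R. A. Doney. Asymptotic properties of supercritical branching processes I. *Advances in Applied Probability*, 1974.
- B. Bollobás, S. Janson, O. Riordan. The phase transition in inhomogeneous random graphs. *Random Structures & Algorithms*, 2007.
- C. Bordenave, M. Lelarge, L. Massoulié. Nonbacktracking spectrum of random graphs. *Annals of Probability*, 2018.
- J. Chen, C. Donnat, O. Klopp, J. Schmidt-Hieber. Semi-supervised learning on graphs using graph neural networks. arXiv:2602.17115, 2026.
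- W. Evans, C. Kenyon, Y. Peres, L. Schulman. Broadcasting on trees and the Ising model. *Annals of Applied Probability*, 2000.
- M. Gjorgjevski, N. Keriven, S. Barthelmé, Y. De Castro. Node regression on latent position random graphs via local averaging. arXiv:2410.21987, 2024.
- A. Green, S. Balakrishnan, R. J. Tibshirani. Minimax optimal regression over Sobolev spaces via Laplacian regularization on neighborhood graphs. arXiv:2106.01529, 2021.
- J. Z. HaoChen, C. Wei, A. Gaidon, T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*, 2021.
- V. Kanade, E. Mossel, T. Schramm. Global and local information in clustering labeled block models. *IEEE Transactions on Information Theory*, 2016.
- H. Kesten, B. P. Stigum. Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Annals of Mathematical Statistics*, 1966.
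- A. Kirichenko, H. van Zanten. Minimax lower bounds for function estimation on graphs. arXiv:1709.06360, 2017.
- I. Kloumann, J. Ugander, J. Kleinberg. Block models and personalized PageRank. *PNAS*, 2017.
- R. Lyons, R. Pemantle, Y. Peres. Unsolved problems concerning random walks on trees. In *Classical and Modern Branching Processes*, 1997.
- L. Massoulié. Community detection thresholds and the weak Ramanujan property. *STOC*, 2014.
- E. Mossel, J. Neeman, A. Sly. Reconstruction and estimation in the planted partition model. *Probability Theory and Related Fields*, 2015.
- E. Mossel, J. Neeman, A. Sly. A proof of the block model threshold conjecture. *Combinatorica*, 2018.
- E. Mossel, S. Roch, A. Sly. Robust estimation of latent tree graphical models. *IEEE Transactions on Information Theory*, 2013.
- M. S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission*, 1980.
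- A. Saade, F. Krzakala, L. Zdeborová. Spectral clustering of graphs with the Bethe Hessian. *NeurIPS*, 2014.
- L. Stephan, L. Massoulié. Non-backtracking spectra of weighted inhomogeneous random graphs. *Mathematical Statistics and Learning*, 2022.
- Y. Xu, J. S. Dyer, A. B. Owen. Empirical stationary correlations for semi-supervised learning on graphs. *Annals of Applied Statistics*, 2010.
- Q. Yu, Y. Polyanskiy. Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations. *IEEE Transactions on Information Theory*, 2023.
- R. Zhai, R. Pukdee, R. Jin, M.-F. Balcan, P. Ravikumar. Spectrally transformed kernel regression. *ICLR*, 2024.
- D. Zhou, O. Bousquet, T. Lal, J. Weston, B. Schölkopf. Learning with local and global consistency. *NeurIPS*, 2003.

# Appendix

## A Related Work

### A.1 Regression on Graphs

Minimax rates are known for graphs with geometric structure (Kirichenko & van Zanten, 2017; Green et al., 2021). Gjorgjevski et al. (2024) analyzed local averaging on latent position graphs, and Chen et al. (2026) gave risk bounds for graph neural networks. In our setting the smoothness refers to an unobserved kernel and the degree stays bounded. The risk does not tend to zero, and the question is its value.

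Xu et al. (2010) interpreted graph smoothers as kriging and estimated the covariance from the labels. Eqn. (3) is a kriging predictor in that sense. Kloumann et al. (2017) derived personalized PageRank as a linear discriminant in dense block models. Baranwal et al. (2023) found the optimal local classifier for sparse contextual block models. Theorem 1 compares with all estimators, local or global, over a nonparametric class of kernels. The principle that a Gaussian model can be least favorable, making linear estimators asymptotically minimax, is classical (Pinsker, 1980).

### A.2 Sparse Block Models and Broadcasting on Trees

The threshold $\Delta\lambda^2=1$ is due to Kesten & Stigum (1966). Linear estimators weighted by flows were used by Evans et al. (2000), and Gaussian reconstruction on trees was studied by Mossel et al. (2013). The recursion in Appendix B.4 is a conductance recursion of the kind studied by Lyons et al. (1997). The first step of our lower bound follows Mossel et al. (2015). Kanade et al. (2016) studied block models with a vanishing labeled fraction. Lemma 5 is a linear analogue, for general profiles, of the boundary irrelevance known for the Ising model (Abbe et al., 2021; Yu & Polyanskiy, 2023).

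The closest model is that of Abbe et al. (2023). They estimate the part of a sparse graphon above the threshold, up to rearrangement, and they also split the edges into batches. Their analysis, like those of Bordenave et al. (2018) and Stephan & Massoulié (2022), rests on the non-backtracking spectrum. Non-backtracking eigenvectors correspond to equal weights on a level of the tree, which give the upper bound $1/(\Delta\lambda^2)$ in Proposition 2. The optimal error can be much smaller: $e_\Delta(1)$ is the extinction probability, which is exponentially small in $\Delta$. We are not aware of an earlier use of repeated halving for this problem.

## B Proofs

On a rooted tree, $|v|$ is the depth of $v$, and $w\succeq v$ means that $w$ is $v$ or a descendant of $v$. Unmarked norms are Euclidean or operator norms.

### B.1 Preliminaries and Proof of Proposition 1

Realize the Gaussian field as $Z_v=\lambda Z_{\text{parent}(v)}+\sqrt{1-\lambda^2}\,\zeta_v$, where $Z_o$ and the $\zeta_v$ are independent standard normals. On a finite tree, $Z_o^2+\sum_v\zeta_v^2=Z^\top H_\lambda Z/(1-\lambda^2)$, which proves Eqn. (1).

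For a finitely supported vector $c$ on a fixed tree, let $Q_\lambda(c)=\mathbb E(Z_o^\lambda-\sum_vc_vZ_v^\lambda)^2$. Define the *flow of $c$ at $\lambda$* by $g_v=\sum_{w\succeq v}\lambda^{|w|-|v|}c_w$. Expanding in the independent variables gives
$$\operatorname{Var}\Big(\sum_vc_vZ_v^\lambda\Big)\le\sum_vg_v^2,\qquad Q_\lambda(c)=(1-g_o)^2+(1-\lambda^2)\sum_{v\ne o}g_v^2. \tag{4}$$

For $t\in[0,1]$, put $c^{(t)}_v=t^{|v|}c_v$. The flow of $c^{(t)}$ at $\lambda$ is $t^{|v|}$ times the flow of $c$ at $t\lambda$. This gives the *damping inequality*
$$Q_\lambda(c^{(t)})\le Q_{t\lambda}(c). \tag{5}$$

A Gaussian conditional variance is a least-squares error. So with $\beta$ ranging over vectors supported at depth $L$,
$$R_L(\nu)=\mathbb E\min_a\Big\{\sigma^2\|a\|^2+\int\min_\beta Q_\lambda(a+\beta)\,d\nu(\lambda)\Big\}. \tag{6}$$

*Proof of Proposition 1.* The bound by $|\nu|$ and the scaling inequality follow from Eqn. (6).

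For monotonicity, take $(a,\beta)$ feasible at depth $L+1$, with flow $g$. Restrict $a$ to depths below $L$, and replace $\beta$ by the values of $g$ at depth $L$. The flow is unchanged up to depth $L$ and vanishes beyond it, so the cost does not increase.

The matrix $\Gamma_{\lambda,L}$ is continuous in $\lambda$ on $[0,1)$. It is also continuous at $1$. Indeed, if depth $L$ is empty it equals $(\lambda^{\operatorname{dist}(v,w)})$, and otherwise its diagonal is at most $1-\lambda^{4L}$. Since $\sigma>0$, the minimum in Eqn. (2) is continuous in the integrated matrix. Dominated convergence makes $R_L$ weakly continuous, so $R=\sup_LR_L$ is lower semicontinuous. ∎

Give $\mathcal T$ latent points by drawing $x_o\sim P$, and drawing each child's point from $K(x_{\text{parent}},\cdot)\,dP$. By reversibility,
$$\mathbb E[h(x_v)h'(x_w)\mid\mathcal T]=\langle h,T^{\operatorname{dist}(v,w)}h'\rangle. \tag{7}$$
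Hence, for weights $c$ that depend only on the tree and on which vertices are labeled,
$$\mathbb E\Big[\Big(f(x_o)-\sum_vc_vf(x_v)\Big)^2\,\Big|\,\mathcal T\Big]=\int Q_\lambda(c)\,d\nu_f(\lambda). \tag{8}$$

We need the standard local limit (Bollobás et al., 2007) in a uniform form. It holds for any positive expected degree.

**Lemma 4.** *Fix $L$. The ball of radius $L$ around a random unlabeled node, together with its latent points and labeled set, converges in total variation to the first $L$ generations of $\mathcal T$. The convergence is uniform over $\mathcal M_\kappa$.*

*Proof.* Fix a rooted tree $\tau$ of depth at most $L$, with $k$ vertices, of which $k'$ have depth less than $L$. Condition on the latent points of $k$ specified nodes. By (i) and (ii), these nodes form the ball, arranged as $\tau$, with probability
$$\Big(\frac\Delta N\Big)^{k-1}\prod_{vw\in\tau}K(x_v,x_w)\cdot\big(1+O(N^{-1})\big)\Big(1-\frac{\Delta k'}N+O(N^{-2})\Big)^{N-k}.$$
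Sum over the choices of non-root nodes and divide by the number of automorphisms. The resulting density is
$$\big(1+O(N^{-1})\big)\frac{\Delta^{k-1}e^{-\Delta k'}}{|\operatorname{Aut}\tau|}\prod_{vw\in\tau}K(x_v,x_w),$$
which is the density for $\mathcal T$ up to the first factor. The implied constants depend only on $\tau,\Delta,\kappa$. The law of the shape of $\mathcal T$ does not depend on $K$, and finitely many shapes carry almost all its mass. Finally, the labeled set is independent of the graph, and on $k-1$ nodes it converges to independent Bernoulli$(\rho)$ marks. ∎

### B.2 Proof of Theorem 2

Choose $L$ with $R_L(\nu)>R(\nu)-\varepsilon/2$.

First, we reduce any fixed block model with $\mathcal N(0,\sigma^2)$ noise to the tree. Let $o$ be a random unlabeled node. Also reveal the latent points of all nodes at distance at least $L$ from $o$, which cannot increase the Bayes risk.

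Suppose the ball of radius $L$ is a tree of bounded size. The posterior of its hidden points is the tree posterior multiplied by factors for the non-edges. Non-edges inside the ball contribute $1+O(1/N)$. Those from a hidden node $v$ to the outside contribute
$$\prod_{w\text{ outside}}\Big(1-\frac{\Delta K(x_v,x_w)}N\Big)=e^{-\Delta}+o_P(1),$$
uniformly in $x_v$, by (ii) and the convergence of the block frequencies. The two posterior densities therefore have ratio $1+o_P(1)$ uniformly. By Lemma 4, every estimator satisfies
$$\liminf_N\operatorname{err}(\hat f)\ge\mathbb E\operatorname{Var}\big(f(x_o)\mid\mathcal T,O\big), \tag{9}$$
where $O$ consists of the latent points at depth $L$ and the labels at smaller depths.

Second, write $\nu=\sum_{i=1}^kw_i\delta_{\lambda_i}$, and let $P$ be the standard Gaussian measure on $\mathbb R^k$. Let $M_\theta$ be the Mehler kernel, that is, the density of a standard Gaussian pair with correlation $\theta$ relative to the product of its marginals. For $\theta\in(0,1)$ it is square integrable, with simple eigenvalues $1,\theta,\theta^2,\dots$, and the eigenfunction for $\theta$ is $z\mapsto z$. Set
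$$K_\infty(z,z')=\prod_iM_{\lambda_i}(z_i,z_i'),\qquad f_\infty(z)=\sum_i\sqrt{w_i}\,z_i .$$
On the tree, the coordinates are independent fields $Z^{\lambda_i}$. So for this pair the right side of Eqn. (9) is exactly $R_L(\nu)$.

Third, we approximate this pair by block models with the same profile. Fix a coordinate with $\lambda_i>0$, and take $\theta\in(\lambda_i,1)$. Average $M_\theta$ over the cells of a finite partition of $\mathbb R$ into intervals. This gives a bounded step kernel $M'$ satisfying (i) and (ii).

Along refining partitions that generate the Borel sets, $M'\to M_\theta$ in $L^2$. Hence the second eigenvalue $\theta'$ of $M'$ tends to $\theta$, and a corresponding unit eigenfunction $\phi_i$ tends to $z$ in $L^2$. This eigenfunction is a centered step function. Once $\theta'>\lambda_i$, the convex combination
$$1+\frac{\lambda_i}{\theta'}(M'-1)$$
satisfies (i) and (ii), and has eigenfunction $\phi_i$ with eigenvalue exactly $\lambda_i$. It approaches $M_{\lambda_i}$ in $L^2$ if we let $\theta\downarrow\lambda_i$ and take fine enough partitions. If $\lambda_i=0$, use the kernel $1$ and centered unit step functions tending to $z$.

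Take the product of these kernels and the target $\sum_i\sqrt{w_i}\phi_i(z_i)$. We obtain block models $(K_j,f_j)$ with profile exactly $\nu$, such that $K_j\to K_\infty$ in $L^1$ and $f_j\to f_\infty$ in $L^2$.

Finally, fix a finite tree and its labeled set. The joint laws of the latent points and labels converge in total variation, because each edge contributes at most $\|K_j-K_\infty\|_{L^1}$ and each label at most $\|f_j-f_\infty\|_{L^1}/\sigma$. Let $\varphi_b$ denote clipping to $[-b,b]$. It is $1$-Lipschitz, so
$$\mathbb E_j\operatorname{Var}(f_j(x_o)\mid O)\ge\mathbb E_j\operatorname{Var}(\varphi_b(f_j(x_o))\mid O)\longrightarrow\mathbb E_\infty\operatorname{Var}(\varphi_b(f_\infty(x_o))\mid O).$$
The limit holds because the risks of predictors with values in $[-b,b]$ converge uniformly. Let $b\to\infty$, and apply Fatou's lemma over the tree. For large $j$, the right side of Eqn. (9) exceeds $R_L(\nu)-\varepsilon/2$. ∎

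### B.3 Proof of Theorem 3

Define
$$\operatorname{cost}_\nu(c)=\int Q_\lambda(c)\,d\nu+\sigma^2\|c\|^2,\qquad F_L(\nu)=\mathbb E\min_c\operatorname{cost}_\nu(c),$$
where $c$ is supported on the labeled vertices of $\mathcal T$ of depth at most $L$. By Eqn. (1), the minimizer is the weight vector of Eqn. (3) with $\mu=\nu$.

**Lemma 5.** *Let $\rho>0$ and $\nu=\nu'+\nu''$, where $\nu'$ has finite support and $\nu''$ is supported in $[0,\Delta^{-1/2}]$. Then $\inf_LF_L(\nu)\le R(\nu^{(t)})$ for every $t\in(0,1)$. If $\nu''=0$ and $\nu(\{1\})=0$, this also holds for $t=1$.*

*Proof.* Let $\nu'$ have at most $k$ atoms, where $k\ge1$. Take an integer $M$ and put $L=2M+k$. Constants $C$ may depend on $\nu$ and $t$, but not on $M$.

*Step 1: find a level that carries little flow.* Let $a$ and $\beta^\lambda$ attain the minimum in Eqn. (6) for $\nu^{(t)}$, so that $\beta^\lambda$ minimizes $Q_{t\lambda}(a+\cdot)$. The factor $1-t^2\lambda^2$ is bounded below on the support of $\nu$. By Eqn. (4), the squared flow of $a+\beta^\lambda$ at $t\lambda$, summed over $v\ne o$ and integrated against $\nu$, has expectation at most $C$. Some deterministic depth $j\in(M,2M]$ therefore carries at most $C/M$ of it.

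Let $g^\lambda$ be the flow of the damped vector $(a+\beta^\lambda)^{(t)}$ at $\lambda$. Then
$$X:=\int\sum_{|v|=j}(g_v^\lambda)^2\,d\nu\qquad\text{satisfies}\qquad\mathbb EX\le\frac{Ct^{2M}}M. \tag{10}$$

Call a vertex $v$ of depth $j$ *deep* if it starts a descending path $v=v_0,\dots,v_{k-1}$, and fix one such path. Every vertex of depth $L$ descends from a deep vertex. Obtain $a^\circ$ from $a^{(t)}$ by deleting the entries at deep vertices and their descendants. Let $\gamma^\lambda$ equal $g^\lambda$ on the deep vertices and $0$ elsewhere.

The flow of $a^\circ+\gamma^\lambda$ at $\lambda$ vanishes strictly below the deep vertices, and equals $g^\lambda$ everywhere else. By Eqns. (4) and (5),
$$\mathbb E\Big[\sigma^2\|a^\circ\|^2+\int Q_\lambda(a^\circ+\gamma^\lambda)\,d\nu\Big]\le R(\nu^{(t)}). \tag{11}$$

*Step 2: remove the dependence on $\lambda$.* On the path from each deep vertex $v$, choose weights by Lagrange interpolation so that
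$$\sum_{i<k}b_{v_i}\lambda^i=g_v^\lambda\qquad\text{at every atom }\lambda\text{ of }\nu'.$$
Set $b=0$ off these paths. Then $\|b\|^2\le CX$. We show that the difference $z^\lambda=b-\gamma^\lambda$ has a negligible effect.

At an atom of $\nu'$, the flow of $z^\lambda$ is zero at every deep vertex, and hence zero off the paths. So Eqn. (4) gives $\operatorname{Var}(\sum_vz_v^\lambda Z_v^\lambda)\le k^2\|b\|^2$.

It remains to treat $\nu''$, which is present only when $t<1$. Let $N_i(v)$ count the descendants $i$ generations below $v$, and let $Y_v=\sum_{i=0}^L\Delta^{-i}N_i(v)$. For $\lambda\le\Delta^{-1/2}$, Cauchy–Schwarz bounds the squared flow of $z^\lambda$ at $v$ by $Y_v\sum_{w\succeq v}(z_w^\lambda)^2$. Therefore
$$\int\operatorname{Var}\Big(\sum_vz_v^\lambda Z_v^\lambda\Big)d\nu''\le C(L+1)\,X\max_{|v|\le L}Y_v. \tag{12}$$

For Poisson offspring with $\Delta>1$, the martingale $\Delta^{-i}N_i(o)$ is bounded in $L^p$ for every finite $p$ (Bingham & Doney, 1974). Markov's inequality and a union bound give
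$$\mathbb P\Big(\max_{|v|\le L}Y_v>t^{-M}\Big)\le C_p(L+1)^{p+1}\Delta^Lt^{pM}.$$
This tends to zero if we choose $p$ with $\Delta^2t^p<1$. On this exceptional event, reset $a^\circ=b=0$, which costs $|\nu|$. Off it, Eqn. (10) shows that the right side of Eqn. (12) has expectation $O(t^M)$.

The supports of $a^\circ$ and $b$ are disjoint. Eqn. (11) and Minkowski's inequality now give, as $M\to\infty$,
$$\mathbb E\operatorname{cost}_\nu(a^\circ+b)\le R(\nu^{(t)})+o(1),\qquad\mathbb E\|b\|^2=o(1). \tag{13}$$

*Step 3: move the weights onto labeled vertices.* If a random vector $c$ has independent coordinates and mean $\bar c$, then
$$\mathbb E\operatorname{cost}_\nu(c)=\operatorname{cost}_\nu(\bar c)+(|\nu|+\sigma^2)\sum_v\operatorname{Var}(c_v).$$
Mark each non-root vertex independently with probability $\delta$, and put $c'=a^\circ+\delta^{-1}b\,\mathbf 1_{\text{marked}}$. This adds at most $(|\nu|+\sigma^2)\mathbb E\|b\|^2/\delta$ to the expected cost.

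The vector $c'$ is supported on vertices that are labeled or marked. These form an i.i.d. set of density $\rho'=\rho+\delta(1-\rho)$. Retain each of them with probability $q=\rho/\rho'$, and put $c''=q^{-1}c'\,\mathbf 1_{\text{retained}}$. Since $\sigma^2\|c'\|^2\le\operatorname{cost}_\nu(c')$, this multiplies the expected cost by at most $1+(q^{-1}-1)(1+|\nu|/\sigma^2)$.

Given the tree, the retained set has the law of the labeled set. Hence $F_L(\nu)\le\mathbb E\operatorname{cost}_\nu(c'')$. Let $M\to\infty$ in Eqn. (13), and then let $\delta\to0$. ∎

*Proof of Theorem 3.* Let $c_\mu$ be the weights of the predictor $(\mu,L,S)$ on $\mathcal T$, and put $\mathcal R_\mu(\nu)=\mathbb E\operatorname{cost}_\nu(c_\mu)$. Only finitely many types of ball receive nonzero weights. So $\mathcal R_\mu$ is weakly continuous, and by Lemma 4 and Eqn. (8),
$$\operatorname{err}(\hat f_\mu)\le\mathcal R_\mu(\nu_f)+o(1)\qquad\text{uniformly over }\mathcal M_\kappa. \tag{14}$$
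Also $\mathcal R_\mu(\mu)\to F_L(\mu)$ as $S\to\infty$. Lemma 5 with $t=1$ now proves (b).

For (a), let $\mathcal N$ be the set of measures on $[0,1]$ with mass at most $\kappa^2$ and at most $\kappa\Delta$ support points in $(\Delta^{-1/2},1]$. This set is weakly compact. It contains every profile from $\mathcal M_\kappa$, because $\sum_i\lambda_i^2\le\kappa$.

For each $\mu\in\mathcal N$, Lemma 5 provides $L,S$ with $\mathcal R_\mu(\mu)<R(\mu^{(t)})+\varepsilon$. The sets
$$\{\nu:\mathcal R_\mu(\nu)<R(\nu^{(t)})+\varepsilon\}$$
are open by Proposition 1, and they cover $\mathcal N$. A finite subcover gives the list.

It remains to check validation. Eqn. (14) still holds after $\lceil\sqrt n\rceil$ labels are withheld, and clipping does not increase the error. Let $U$ be the set of unlabeled and held-out nodes. Condition on the latent points, the graph and the fitting data. The held-out nodes are then a uniform sample from $U$.

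For a clipped predictor $p$, the held-out mean of $p_v^2-2p_vy_v$ is unbiased for the mean over $U$ of $(p_v-f(x_v))^2-f(x_v)^2$, and has variance $O(n^{-1/2})$. Selection from a fixed finite list therefore costs $o(1)$. The unlabeled nodes form a $1-o(1)$ fraction of $U$, which completes the proof. ∎

### B.4 Proof of Proposition 2

Monotonicity follows from Eqn. (5). Together with lower semicontinuity, it gives right continuity.

For $\lambda<1$, write the conditional variance of $Z_o$ given depth $\ell$ as $1/(1+J_\ell)$. Gaussian precisions add over subtrees. So $J_0=\infty$, and $J_{\ell+1}$ is the sum of $\Phi(J_\ell)$ over the subtrees of the children, where
$$\Phi(x)=\frac{\lambda^2x}{1+(1-\lambda^2)x}.$$
Let $J_v$ be the decreasing limit for the subtree at $v$. Then $J_v=\sum_{w\text{ child of }v}\Phi(J_w)$, $\ \mathbb EJ_o<\infty$, and $e_\Delta(\lambda)=\mathbb E(1+J_o)^{-1}$.

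*Lower bound.* By concavity, $\mathbb EJ_o\le\Delta\Phi(\mathbb EJ_o)$, so $\mathbb EJ_o\le(\Delta\lambda^2-1)_+/(1-\lambda^2)$. The bound follows from $e_\Delta(\lambda)\ge(1+\mathbb EJ_o)^{-1}$.

*Upper bound.* Suppose $\Delta\lambda^2>1$, and put $U_\ell=(\Delta\lambda)^{-\ell}\sum_{|v|=\ell}Z_v$. Then $\mathbb EZ_oU_\ell=1$. The expected number of ordered pairs at depth $\ell$ and mutual distance $2i$ is $\Delta^{\ell+i}$. Hence
$$\mathbb EU_\ell^2=\sum_{i=0}^\ell(\Delta\lambda^2)^{i-\ell}\le\Big(1-\frac1{\Delta\lambda^2}\Big)^{-1}.$$
The best multiple of $U_\ell$ thus has error at most $1/(\Delta\lambda^2)$.

*Left continuity.* Only $\lambda>\Delta^{-1/2}$ needs proof. Let $I_v=\lim_{\lambda'\uparrow\lambda}J_v(\lambda')$. By the upper bound, $I_o$ is positive with positive probability.

First let $\lambda<1$. Then $I\le J$, and both satisfy the same recursion. Let $\pi_v$ be the product of $\Phi'(I_w)$ over the non-root vertices $w$ on the path from $o$ to $v$. Iterating concavity and the identity $\Phi(x)=\Phi'(x)\big(x+(1-\lambda^2)x^2\big)$ gives
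$$J_o-I_o\le\sum_{|v|=\ell}\pi_vJ_v,\qquad I_o\ge(1-\lambda^2)\sum_{v\ne o}\pi_vI_v^2. \tag{15}$$

The number $\pi_v$ is the derivative of the map $I_v\mapsto I_o$, which is a composition of copies of $\Phi$ and nonnegative translations. It has the form $p_v/(1+c_vI_v)^2$, where $c_v\in[0,1]$ and $(p_v,c_v)$ does not depend on the subtree at $v$. To see this, start from the identity map, which has $c=0$. Precomposing with translation by $a$ changes $c$ to $c/(1+ca)$, and precomposing with $\Phi$ changes it to $1-\lambda^2+c\lambda^2$. By independence,
$$\mathbb E\sum_{|v|=\ell}\pi_vJ_v\le\mathbb EJ_o\cdot\mathbb E\sum_{|v|=\ell}p_v\le\frac{\mathbb EJ_o}{\mathbb E[I_o^2/(1+I_o)^2]}\ \mathbb E\sum_{|v|=\ell}\pi_vI_v^2 .$$
The right side is summable in $\ell$ by Eqn. (15), so it tends to zero. Thus $I_o=J_o$ almost surely.

For $\lambda=1$, the limit satisfies $I_o=\sum_{|w|=1}I_w$. So $z=\mathbb Ee^{-I_o}<1$ solves $z=e^{\Delta(z-1)}$, and is the extinction probability. Since $I_o=0$ on extinction, $I_o=\infty$ almost surely on survival. Hence $e_\Delta(1-)=z=e_\Delta(1)$. ∎

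### B.5 Proof of Theorem 4

Here $C$ depends only on $\Delta$ and $\kappa$, and $P_j$ is the projection onto $V_j$. We first account for the edges withheld from batch $0$.

**Lemma 6.** $e_{t^2\Delta,\ell}(\theta)\le e_{\Delta,\ell}(t\theta)$.

*Proof.* On $\mathcal T$, let $\beta$ minimize $Q_{t\theta}$ among vectors supported at depth $\ell$. Retain each edge with probability $t^2$. Let $c_v=t^{-\ell}\beta_v$ if $v$ remains connected to $o$, and $c_v=0$ otherwise. The paths from $o$ to two vertices of depth $\ell$ at distance $2i$ contain $\ell+i$ edges in total. Averaging over the retained edges gives
$$\mathbb E[c_v]\,\theta^\ell=\beta_v(t\theta)^\ell,\qquad\mathbb E[c_vc_w]\,\theta^{2i}=\beta_v\beta_w(t\theta)^{2i}.$$
So $\mathbb EQ_\theta(c)=Q_{t\theta}(\beta)$. The retained component of $o$ is a Poisson$(t^2\Delta)$ tree, and its optimal weights do at least as well as $c$. ∎

Write $f=f^++f^-$, where $f^+=\sum_{\lambda_i>\Delta^{-1/2}}f_i\psi_i$ and $f_i=\langle f,\psi_i\rangle$. Define these eigenfunctions pointwise by $\psi_i=T\psi_i/\lambda_i$. Then every $h$ in their span satisfies $\|h\|_\infty\le\kappa\sqrt\Delta\,\|h\|_{L^2}$. So all functions used below are bounded by $C$, and Lemma 4 applies uniformly.

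**Lemma 7.** *We have $\dim V_0\le\alpha N$. For $S$ large enough and then $N$ large enough, uniformly over $\mathcal M_\kappa$,*
$$\frac1N\mathbb E\|\mathbf f-P_0\mathbf f^+\|^2\le\int e_\Delta(t^3\lambda)\,d\nu_f+Ct^{\ell/2}.$$

*Proof.* By Eqn. (4), a nonzero row $\beta^\theta$ of $W_\theta$ satisfies $(1-\theta^2)\|\beta^\theta\|^2\le Q_\theta(\beta^\theta)\le1$. So $\operatorname{tr}G\le|\Theta|N/(1-t^2)$, which gives the dimension bound. Each row and each column of $W_\theta$ has at most $S$ nonzero entries. Hence the absolute row sums of $G$ are bounded independently of $N$.

First, we approximate $\mathbf f^+$. For each $\lambda_i>\Delta^{-1/2}$, take $\theta_i\in\Theta$ with $t^2\lambda_i<\theta_i\le t\lambda_i$. Define
$$h_\theta=\sum_{i:\theta_i=\theta}(\theta/\lambda_i)^\ell f_i\psi_i,\qquad\mathbf g=\sum_\theta W_\theta\mathbf h_\theta .$$
On the limiting tree of batch $0$, Eqn. (7) removes the cross terms between different eigenfunctions. When the size cap is not exceeded, Eqn. (5) bounds the conditional mean of $(f^+(x_o)-\mathbf g_o)^2$ by $\sum_if_i^2Q_{\theta_i}(\beta^{\theta_i})$. By Lemma 6,
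$$\mathbb EQ_{\theta_i}(\beta^{\theta_i})\le e_\Delta(t\theta_i)\le e_\Delta(t^3\lambda_i).$$
When the cap is exceeded, the conditional mean is at most $\kappa^2$. So for large $S$ and $N$,
$$\frac1N\mathbb E\|\mathbf f^+-\mathbf g\|^2\le\sum_{\lambda_i>\Delta^{-1/2}}f_i^2e_\Delta(t^3\lambda_i)+t^\ell. \tag{16}$$
Since $\|(I-P_0)G(I-P_0)\|\le2t^{-\ell}$, we also have
$$\frac1N\mathbb E\|(I-P_0)\mathbf g\|^2\le2t^{-\ell}\sum_\theta\|h_\theta\|_{L^2}^2\le2\kappa^2t^\ell. \tag{17}$$
By Minkowski's inequality, $N^{-1}\mathbb E\|(I-P_0)\mathbf f^+\|^2$ is at most the sum in Eqn. (16) plus $Ct^{\ell/2}$.

Second, we show that $N^{-1}\mathbb E\langle\mathbf f^-,P_0\mathbf f^+\rangle\to0$. Averaging over $\eta$ turns $P_0$ into $\chi(G)$, where $\chi(z)=\mathbb P(\eta<z)$ is continuous. Since $\|G\|$ is bounded, it suffices by the Weierstrass theorem to replace $\chi$ by a polynomial $p$.

The quantity $f^-(x_o)\,(p(G)\mathbf f^+)_o$ is a bounded function of a ball of fixed radius. It has the form $\sum_vc_vf^-(x_o)f^+(x_v)$, with coefficients determined by the graph. Its expectation on the tree is zero by Eqn. (7), because $\langle f^-,T^jf^+\rangle=0$ for all $j\ge0$. Lemma 4 gives the claim.

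Finally, expand
$$\|\mathbf f-P_0\mathbf f^+\|^2=\|\mathbf f^-\|^2+\|(I-P_0)\mathbf f^+\|^2+2\langle\mathbf f^-,\mathbf f^+\rangle-2\langle\mathbf f^-,P_0\mathbf f^+\rangle .$$
The third term has mean zero. The first has mean $N\nu_f([0,\Delta^{-1/2}])$, and $e_\Delta(t^3\lambda)=1$ on this interval. ∎

Let $\mathbf K=(K(x_v,x_w)/N)_{v,w}$. This matrix is positive semidefinite with trace at most $\kappa$.

**Lemma 8.** *Let $\Lambda=\|\mathbf K^{1/2}(P_0-P_V)\mathbf K^{1/2}\|$. If $6\alpha\le1-t^2$, then for large $N$,*
$$\mathbb E\Lambda\le C\Big(d^{-1/2}+\Big(\frac\alpha{1-t^2}\Big)^{1/3}\Big).$$

*Proof.* Fix $j\ge1$. Condition on the latent points, $\eta$ and batches $0,\dots,j-1$. The pairs of nodes remain independent. A pair that is already in an earlier batch cannot enter batch $j$. Any other pair enters with probability
$$\frac{\delta_j\Delta\mathbf K_{vw}}{1-\delta_{<j}\Delta\mathbf K_{vw}},$$
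where $\delta_{<j}\le1$ is the total probability of the earlier batches. Therefore
$$\frac{A_j}{\delta_j\Delta}=\mathbf K+\Upsilon+\Xi .$$
Here $\Xi$ is symmetric, with conditionally independent centered entries above the diagonal, each of variance at most $C/(\delta_jN)$. The bias $\Upsilon$ has entries $O(1/N)$ on the diagonal and on earlier edges, and $O(1/N^2)$ elsewhere. So $\mathbb E\|\Upsilon\|_F^2\le C/N$. For matrices $X,Y$ fixed by the conditioning, summing variances gives
$$\mathbb E\|X\Xi Y\|_F^2\le\frac C{\delta_jN}\|X\|_F^2\|Y\|_F^2. \tag{18}$$

Put $M=P_{j-1}\mathbf KP_{j-1}$ and $E=P_{j-1}(\Upsilon+\Xi)P_{j-1}$. Let
$$\omega_j=\frac{r_j}{\delta_jN}\le\frac{6\alpha\,2^{-j/2}}{1-t^2}\le1,\qquad\tau=\omega_j^{1/3}.$$
Let $\Pi$ project onto the eigenvectors of $M$ with eigenvalue above $\tau$, so that $\operatorname{rank}\Pi\le\kappa/\tau$. Since $\operatorname{rank}P_{j-1}\le2r_j$ and $1/N\le\omega_j$, Eqn. (18) gives
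$$\mathbb E\|E\|_F^2\le Cr_j\omega_j,\qquad\mathbb E\|E\Pi\|_F^2\le C\omega_j/\tau .$$

Let $D_j=P_{j-1}-P_j$ be the projection discarded in round $j$. Every discarded eigenvalue of $M+E$ is at most $\|M+E\|_F/\sqrt{r_j}$ in absolute value. Hence
$$\|D_j\mathbf KD_j\|\le\|D_jM\|\le\|D_j(M+E)\Pi\|+\|E\Pi\|+\|M(I-\Pi)\|\le\frac{\kappa+\|E\|_F}{\sqrt{r_j}}+\|E\Pi\|_F+\tau .$$
The expectation of the right side is at most $C(r_j^{-1/2}+\omega_j^{1/3})$. Finally,
$$\Lambda\le\sum_j\|\mathbf K^{1/2}D_j\mathbf K^{1/2}\|=\sum_j\|D_j\mathbf KD_j\|,$$
and both resulting series are geometric. ∎

*Proof of Theorem 4.* Write $f^+=Th$, with $h$ in the same span of eigenfunctions, so that $\|h\|_\infty\le C$. Each coordinate of $\mathbf K\mathbf h$ is an empirical mean, so $\mathbb E\|\mathbf f^+-\mathbf K\mathbf h\|^2\le C$. Also
$$\|(P_0-P_V)\mathbf K\mathbf h\|^2\le\Lambda\,\mathbf h^\top\mathbf K\mathbf h\le CN\Lambda .$$
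Since $\|\mathbf f-P_V\mathbf f\|\le\|\mathbf f-P_0\mathbf f^+\|+\|(P_0-P_V)\mathbf f^+\|$ and $\Lambda\le\kappa$, Lemma 7 gives
$$\frac1N\mathbb E\|\mathbf f-P_V\mathbf f\|^2\le\int e_\Delta(t^3\lambda)\,d\nu_f+Ct^{\ell/2}+C\sqrt{\mathbb E\Lambda+1/N}.$$
Choose $t$ close to $1$, using the uniform continuity of $e_\Delta$. Then choose $d$ of order $\varepsilon^{-4}$, and $\ell$ so large that $t^\ell$ and $\alpha/(1-t^2)$ are small. Finally choose $S$ and $N$. Lemma 8 yields the first inequality of the theorem.

For the second, condition on the latent points and on $V$. The probe is the mean of the vectors $Ny_vP_V\delta_v$ over $n$ nodes sampled without replacement, and its expectation is $P_V\mathbf f$. Its variance is at most that under independent sampling, which is at most
$$\frac Nn\sum_v\mathbb E[y_v^2\mid x_v]\,(P_V)_{vv}\le\frac{N(\kappa^2+\sigma^2)d}n .$$
Dividing by $N$ completes the proof. ∎

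### B.6 Proof of Theorem 1 and Corollary 3

If $\rho=0$, then $N/m\to1$ and $d/n\to0$. The two errors in Theorem 4 are orthogonal, so that theorem gives both upper bounds. If $\rho>0$, Theorem 3(b) gives the upper bound in (a).

For the upper bound in (b) with $\rho>0$, note that $\nu\in\mathcal C_s$ implies $c_t\nu^{(t)}\in\mathcal C_s$. By Proposition 1,
$$R(\nu^{(t)})\le c_t^{-1}\sup_{\mathcal C_s}R .$$
Apply Theorem 3(a), and let $t\uparrow1$ and $\varepsilon\downarrow0$.

Theorem 2 gives the lower bound in (a). For (b), take $\nu\in\mathcal C_s$, which has mass at most $B^2s(1)$. Discard its mass below $1-t$, move each remaining $\lambda$ to the integer power of $t$ in $(t^2\lambda,t\lambda]$, and multiply by $c_{t^2}$. The resulting measure lies in $\mathcal C_s$, has finite support in $(0,1)$, and converges weakly to $\nu$ as $t\uparrow1$. Theorem 2 and lower semicontinuity give the lower bound $R(\nu)$. This proves Theorem 1.

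For Corollary 3, we have $\int e_\Delta\,d\nu\le B^2\sup_\lambda s(\lambda)e_\Delta(\lambda)$ on $\mathcal C_s$, and the measures $B^2s(\lambda)\delta_\lambda$ approach this bound. If $s(\lambda)/\lambda^2$ is nonincreasing, Proposition 2 gives $s(\lambda)e_\Delta(\lambda)\le s(\Delta^{-1/2})$, with equality at $\lambda=\Delta^{-1/2}$. For $p>2$, it gives $\lambda^pe_\Delta(\lambda)\le1/\Delta$ and $e_\Delta(1/2)\ge\min\{1,3/(\Delta-1)\}\ge1/\Delta$. ∎
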